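# The Price of Inexact Replicas in Dimension-Free Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Seed-and-scalar methods such as DeComFL train a $d$-dimensional model with total communication independent of $d$ when the Hessian has low effective rank $\kappa$. They never transmit the model, so they rely on all clients holding identical copies of it. We determine the communication cost when the copies differ.

Suppose a client's copy of the minimizer of a quadratic loss has independent noise of size $s$ in each coordinate, and the client knows the Hessian $H$ only up to rotation. The untouched copy has root-mean-square gradient norm $s\|H\|_F$. For every spectrum, reaching an accuracy $\varepsilon$ well below this floor takes
$$\Theta\big(\log\det(I+ds^2H^2/\varepsilon^2)\big)$$
bits, even with arbitrary interaction. Lowering the floor by just one percent is never dimension-free, and it can take $\Omega(\sqrt d)$ bits at effective rank two.

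For $L$-smooth nonconvex losses with initial gap $\Delta$ and copies within distance $\rho$, the minimax cost per client in high dimension is $\Theta(\kappa L\Delta/\varepsilon^2+\kappa L\rho/\varepsilon)$, up to logarithms of the heterogeneity and the number of clients. The optimal protocol makes the copies identical by adding noise, and then repairs the loss with scalar updates.

## 1 Introduction

Communication is a main cost of federated learning (FL), because a standard round moves a full model in each direction. Li et al. (2025a) avoid this with DeComFL. Clients generate perturbations from shared seeds, exchange finite-difference scalars, and rebuild the model locally. Under a low effective rank assumption, neither the cost of a round nor the number of rounds depends on $d$.

This design depends on exact agreement between the clients' copies of the model, which we call *replicas*. Its revert and rebuild steps exist to maintain that agreement. An ordinary FL round overwrites any discrepancy, whereas a DeComFL round adds the same vector to every replica and preserves it. Discrepancies can come from independent stochastic rounding of a checkpoint, or from rounding errors accumulated on different hardware.

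It is natural to expect that the guarantee extends to approximate replicas. A loss of effective rank $\kappa$ is sensitive to about $\kappa$ directions, so about $\kappa$ numbers should correct the part of the discrepancy that matters. We prove that this extension is impossible. The true cost is nevertheless far below that of resending the model, and we find its order.

The paper establishes the following.

- **A sharp floor.** For every Hessian spectrum, a protocol using fewer bits than a constant times an explicit log-determinant does essentially no better than leaving the replica untouched (Theorem 1). A single message matches this bound up to a constant (Theorem 2).
- **A square-root law.** At effective rank $\kappa$, accuracy of order $sL\sqrt\kappa$ is attainable with dimension-free communication (Theorem 4). A constant factor below it, the worst-case cost is $\Theta(\kappa Ls\sqrt d/\varepsilon)$ (Corollary 2).
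- **The minimax cost.** For nonconvex FL with replicas within distance $\rho$, the mismatch adds $\Theta(\kappa L\rho/\varepsilon)$ bits per client (Theorem 3). This holds even though every replica is already within $\Delta$ of optimal in loss.

## 2 Related Work

**Dimension-Free Communication:** Shared random directions are used in CORE (Yue et al., 2023), FedKSeed (Qin et al., 2024), DeComFL and HiSo (Li et al., 2025b). The effective rank assumption comes from Malladi et al. (2023). These methods all start from a common point. Peng et al. (2026) prove that the zeroth-order *query* complexity under this assumption is $\Theta(\kappa L\Delta/\varepsilon^2)$. We obtain the first term of Theorem 3 by counting transcripts on their type of instance; our contribution is the second term. The communication lower bound of Tyurin (2025) concerns zero-respecting methods with random sparsifiers and has no rank assumption.

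**Coding with Side Information:** Wyner and Ziv (1976) study a decoder that holds a noisy copy of the source, and Mayekar et al. (2020) apply this to distributed optimization under Euclidean error. The closest formulation to ours is that of Martinian et al. (2004), where only the encoder knows the distortion measure. They treat one-way codes and per-letter distortions, and show that the decoder's ignorance costs no rate at high resolution. We treat a hidden eigenbasis, interaction and $o(d)$ bits. In this regime the ignorance can raise the cost from $O(1)$ to $\Omega(\sqrt d)$.

**Communication Complexity:** Estimating the inner product of two separately held vectors at its typical scale takes $\Omega(d)$ bits (Chakrabarti and Regev, 2012; Vidick, 2012; Sherstov, 2012). These bounds do not apply here, since a client may move to a new point without ever estimating its error. Our Lemma 3 uses the idea of Vidick and Sherstov of drawing robustly independent vectors from one side of a rectangle. Our agreement step is correlated sampling with a hash (Braverman and Rao, 2011), in the Poisson form of Li and Anantharam (2021). Our descent step is a variant of the comparison method of Bergou et al. (2020).

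## 3 Federated Learning with Inexact Replicas

### 3.1 Preliminaries

There are $M\ge2$ clients. Client $i$ knows a loss $f_i$ and a replica $a_i\in\mathbb R^d$, and $f=\frac1M\sum_i f_i$. Each client must output a point $x$ with $\|\nabla f(x)\|\le\varepsilon$. Our $\varepsilon$ bounds the gradient norm, whereas Li et al. bound its square.

Clients exchange bits with a server. Local computation and public randomness are free, and all maps are measurable. As usual, the earlier bits on a link and the public coins determine who speaks next on that link and when it closes. The cost of a protocol is the largest number of bits on any link, counting both directions.

Our main lower bound treats one client as the first party and everyone else as the second.

**The noisy-replica problem.** The public parameters are $d$, $s>0$, $S\ge s\sqrt d$, and a nonzero matrix $D=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\succeq0$. Independently draw $\theta\sim\mathcal N(0,S^2I)$, $e\sim\mathcal N(0,s^2I)$, and a Haar orthogonal matrix $U$. Put
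$$H=UDU^\top,\qquad f(x)=\tfrac12(x-\theta)^\top H(x-\theta),\qquad a=\theta+e.$$
The client knows $a$ and outputs $\hat x$. The other party knows $(\theta,U)$. Define
$$\nu=s\|H\|_F,\qquad \Phi(\varepsilon)=\ln\det\Big(I+\frac{ds^2H^2}{\varepsilon^2}\Big).$$
Since $\mathbb E\|\nabla f(a)\|^2=\nu^2$, we call $\nu$ the *floor*.

### 3.2 Eliminating the Mismatch by Adding Noise

Let the replicas be within distance $\rho$. The distributions $\mathcal N(a_i,\Lambda^2I)$ are then at divergence $O(\rho^2/\Lambda^2)$ from each other. A message of about that many bits lets all clients obtain exactly the same sample from the first distribution.

The sample increases the expected loss by at most $\kappa L\Lambda^2/2$. Scalar updates pay for this increase with $O(\kappa^2L^2\Lambda^2/\varepsilon^2)$ further rounds. The two costs balance at $\Lambda^2=\rho\varepsilon/(\kappa L)$, where each has order $\kappa L\rho/\varepsilon$.

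### 3.3 The Algorithm

**Algorithm 1 (Agree, then Descend).** Set
$$\Lambda^2=\frac{\rho\varepsilon}{\kappa L},\qquad q=\frac{\varepsilon}{50},\qquad \eta=\frac{2q}{\kappa L},\qquad R=\Big\lceil\frac{\Delta+\rho\varepsilon/2}{\eta q}\Big\rceil .$$

1. **Agree.** Client 1 samples $x_0\sim\mathcal N(a_1,\Lambda^2I)$ by Lemma 4 and broadcasts one of $J=\lceil20Me^{\kappa L\rho/\varepsilon}\rceil$ labels. Client $i$ decodes $x_0$ using $\mathcal N(a_i,\Lambda^2I)$. If $\rho=0$, take $x_0=a_1$.
2. **Descend.** For $t=0,\dots,R-1$:
   - Draw a public direction $z_t\sim\mathcal N(0,I)$.
   - Client $i$ computes $g_{i,t}=[f_i(x_t+\eta z_t)-f_i(x_t-\eta z_t)]/(2\eta)$. It sends the integer nearest to $g_{i,t}/q$, using a prefix code of logarithmic length.
   - The server broadcasts the sign $\zeta_t\in\{\pm1\}$ of the sum.
   - Each client sets $x_{t+1}=x_t-\eta\zeta_tz_t$.
3. **Output** $x_t$ for a public uniform index $t<R$.

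Step 2 is a signed, central-difference version of DeComFL with one local step and full participation.

## 4 Lower Bounds and Communication Cost Analysis

All proofs are in Appendix B.

### 4.1 Analysis for Every Spectrum

**Theorem 1 (No Gain below the Log-Determinant).** *For each $\delta\in(0,1)$ there is $c_\delta>0$, depending only on $\delta$, such that the following holds. In the noisy-replica problem, every protocol using at most $B$ bits, where $B+1\le c_\delta\Phi(\varepsilon)$, satisfies*
$$\Pr\big[\|\nabla f(\hat x)\|\le\varepsilon\big]\le\Pr\big[\|\nabla f(a)\|\le\varepsilon+\delta\nu\big]+\delta .$$

**Theorem 2 (Matching Protocol).** *For each $\delta\in(0,1)$, one message of $O_\delta(1+\Phi(\varepsilon))$ bits to the client achieves $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $1-\delta$.*

**Corollary 1 (Sharp Floor).**

*(a) If $\varepsilon\le\nu/20$, the least $B$ that allows success probability $1/2$ satisfies $B+1=\Theta(\Phi(\varepsilon))$, with universal constants.*

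*(b) For each $\beta\in(0,1)$, achieving $\mathbb E\|\nabla f(\hat x)\|^2\le(1-\beta)\nu^2$ requires $B+1=\Omega_\beta(\Phi_0)$, where*
$$\Phi_0=\ln\det\big(I+dH^2/\|H\|_F^2\big)\ \ge\ \ln(1+d).$$

**Remark 1.** The quantity $\Phi_0$ does not depend on $s$, and it diverges with $d$ for every spectrum. Thus no spectral assumption allows a dimension-free protocol to improve on the floor.

**Corollary 2 (Square-Root Law).** *Fix $s,L,\varepsilon$ and an integer $\kappa\ge1$. Consider success probability $1/2$ and the worst spectrum with $\|H\|\le L$ and $\operatorname{tr}H\le\kappa L$. If $\varepsilon\ge sL\sqrt{2\kappa}$, no communication is needed. If $\varepsilon\le sL\sqrt\kappa/80$, then for all large $d$ the cost is*
$$\Theta\big(\kappa Ls\sqrt d/\varepsilon\big).$$

### 4.2 Minimax Communication Cost

We now allow nonconvex losses spread over all clients. Throughout, $\kappa\ge1$ is an integer.

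**Assumption 1 (Smoothness and Dissimilarity).** Each $f_i$ is $L$-smooth, and $\|\nabla f_i-\nabla f\|\le\sigma_G$ everywhere.

**Assumption 2 (Effective Rank).** For every $x$ there is a matrix $0\preceq H(x)\preceq LI$ with $\operatorname{tr}H(x)\le\kappa L$ such that, for all $u$,
$$f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\tfrac12u^\top H(x)u .$$

**Assumption 3 (Inexact Replicas).** For all $i,j$, we have $\|a_i-a_j\|\le\rho$ and $f(a_i)-\inf f\le\Delta$.

Let $B^\star$ be the least cost at which, on every such instance, all clients succeed with probability at least $2/3$.

**Theorem 3 (Minimax Cost).** *There are universal constants $C_0,C_1$ such that, if $L\Delta\ge C_0\varepsilon^2$, $\sigma_G\ge5\varepsilon$ and $d\ge C_0\kappa L(\Delta/\varepsilon^2+\rho^2/\Delta)$, then*
$$\frac N{C_1}\le B^\star\le C_1\Big(N\log\frac{\sigma_G}{\varepsilon}+\log M\Big),\qquad N=\frac{\kappa L\Delta}{\varepsilon^2}+\frac{\kappa L\rho}{\varepsilon}.$$
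*Algorithm 1 attains the upper bound in every dimension. The lower bound holds for convex losses, even if only one specified client must succeed and all other links are free.*

**Remark 2.** Noise of size $s$ per coordinate gives $\rho\asymp s\sqrt d$ and adds only $O(\kappa Ls^2)$ to the expected loss. The first term of $N$ then stays bounded, while the second grows as $\sqrt d$. The dimension condition holds for large $d$ once $\Delta$ is a large multiple of $\kappa Ls^2$.

**Remark 3.** Li et al. require their matrix bound only near each iterate. Our hard losses satisfy it almost everywhere with one fixed matrix. Raising the top eigenvalue of that matrix to $L$ gives effective rank at most $\kappa+1$ in their convention. The lower bound therefore covers their class, even with no stochastic gradient noise.

Above the floor the agreement step can be dropped, provided each client's own loss has low effective rank.

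**Theorem 4 (Reaching the Floor without Agreement).** *Suppose Assumption 1 holds and, for all $x,u$,*
$$|f_i(x+u)-f_i(x)-\langle\nabla f_i(x),u\rangle|\le\tfrac12u^\top H_iu,$$
*where $0\preceq H_i\preceq LI$ and $\operatorname{tr}H_i\le\kappa L$. Let the replicas be a common point plus independent $\mathcal N(0,s^2I)$ vectors, with $\mathbb Ef(a_i)-\inf f\le\Delta$. Let each client run Steps 2 and 3 from its own replica, with the parameters for $\rho=0$. Then each output satisfies*
$$\mathbb E\|\nabla f(\hat x)\|\le\varepsilon+4sL\sqrt\kappa,$$
*and the expected number of bits on each link is bounded independently of $d$.*

## 5 Examples

Table 1 evaluates the cost $\Phi_0$ of improving on the floor.

**Table 1: Effective Rank and the Cost of Passing the Floor**

| Nonzero eigenvalues | $\operatorname{tr}H/\lVert H\rVert$ | Order of $\Phi_0$ |
|---|---|---|
| $\kappa$ equal values | $\kappa$ | $\kappa\log(1+d/\kappa)$ |
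| $j^{-\alpha}$ for $j\le d$, with fixed $\alpha>1$ | $O(1)$ | $d^{1/(2\alpha)}$ |
| One value $1$ and $n=\lceil\sqrt d\rceil$ values $1/n$ | $2$ | $\sqrt d$ |
| $d$ equal values | $d$ | $d$ |

In the third row, almost all of the gradient lies along one direction. If the client knew $H$, then $O(1)$ bits about that coordinate would halve the floor. If the other party knew $a$, then $O(1)$ scalar steps would do so. With neither, the client must move far from its replica, and the many weak directions penalize that move.

## Appendix A: Conclusion and Future Work

The dimension-free guarantee extends to noisy replicas down to gradient norm of order $sL\sqrt\kappa$, and no further. Below that level the worst-case cost has order $\sqrt d$. This leaves the results of Li et al. for identical replicas intact.

Our constants are large, and the agreement step is not claimed to run in polynomial time. The upper bounds use exact loss values and full participation. The lower bounds concern private noise, so they do not cover replicas that can be computed from one another. Extending Theorem 3 to sampled clients and stochastic losses is a natural next step.

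## Appendix B: Theoretical Proof

### B.1 Gaussian Preliminaries

We write $\xi$ for a standard Gaussian vector and $P_W$ for orthogonal projection onto $W$.

**Lemma 1.** *Let $\xi\in\mathbb R^n$, let $A$ be symmetric, and let $t,\beta>0$.*

*(a) Each of the events $\|\xi\|>\sqrt n+\sqrt{2t}$ and $\|\xi\|<\sqrt n-2\sqrt t$ has probability at most $e^{-t}$. If $g$ is $1$-Lipschitz and $\mathbb Eg(\xi)=0$, then $\mathbb Ee^{g(\xi)}\le e^{1/2}$.*

*(b) For every $m$, $\Pr[\|A(m+\xi)\|\le t]\le\Pr[\|A\xi\|\le t]$.*

*(c) $\Pr[\|A\xi\|\le t]\le e^{\beta t^2/2}\det(I+\beta A^2)^{-1/2}$.*

Part (a) is Gaussian concentration together with the lower tail of Laurent and Massart (2000). Part (b) is the inequality of Anderson (1955). Part (c) is Markov's inequality applied to $e^{-\beta\|A\xi\|^2/2}$.

### B.2 Proof of Theorem 1

Rescale so that $s=1$ and $\|D\|_F=1$. Then $\nu=1$, and $\|\nabla f(a)\|$ has the law of $\|D\xi\|$. Put $\tau=1/(S^2+1)\le1/(d+1)$. Gaussian conditioning gives
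$$\tau a\sim\mathcal N(0,\tau I),\qquad e-\tau a\sim\mathcal N(0,(1-\tau)I)\ \text{ independently of }a. \tag{1}$$

In the next two lemmas, $0<\gamma\le1/2$, $k$ is an integer with $1\le k\le\gamma^5d/400$, and
$$r_0=\frac{\gamma d}{28\sqrt k},\qquad p=\Pr\Big[\|D\xi\|\le\frac{\varepsilon}{1-\gamma}+\gamma\Big].$$
Call a vector $y$ *confined by* a subspace $W$ if $\|y\|\le r_0$ and $\operatorname{dist}(y,W)<(1-\gamma)\sqrt d$.

The first lemma says that the client's error is rarely confined by a low-dimensional subspace, even one chosen with knowledge of $\theta$.

**Lemma 2 (The Error Stays High-Dimensional).** *Fix a map $x(\cdot)$ and let $y=x(a)-\theta$. There is an event $\mathcal E$, determined by $(a,\theta)$, with $\Pr[\mathcal E]\le3e^{-k}$, such that for every $\theta$ and every subspace $W$ of dimension at most $k$,*
$$\Pr[y\text{ is confined by }W\mid\theta]\le\Pr[\mathcal E\mid\theta]+e^{-k}.$$

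*Proof.* Let $w=x(a)-a$, so that $y=w+e$. Let $\mathcal E$ be the event that at least one of the following fails:
$$\|e\|\ge\sqrt d-2\sqrt k,\qquad \langle w,e-\tau a\rangle\ge-\sqrt{2k}\,\|w\|,\qquad \|\tau a\|\le1+\sqrt{2k}.$$
Each fails with probability at most $e^{-k}$. For the second, condition on $a$, which fixes $w$, and use (1). For the others, use Lemma 1(a) and $\tau\le1/d$.

Outside $\mathcal E$ we have $\langle w,e\rangle\ge-4\sqrt k\,\|w\|$. Given $\theta$, we also have $\|P_We\|\le3\sqrt k$ except with probability $e^{-k}$. Outside both exceptional events,
$$\|e\|^2-4\sqrt k\,(\|y\|+\|e\|)\le\langle y,e\rangle\le\operatorname{dist}(y,W)\,\|e\|+3\sqrt k\,\|y\|.$$
If $\|y\|\le r_0$, dividing by $\|e\|\ge\sqrt d/2$ gives
$$\operatorname{dist}(y,W)\ge\sqrt d-6\sqrt k-\frac{14\sqrt k\,r_0}{\sqrt d}\ge(1-\gamma)\sqrt d .\qquad\blacksquare$$

The second lemma says that very few orientations $U$ are favorable to such an error distribution.

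**Lemma 3 (Moment Bound).** *Let $\mu$ be a probability measure on $\mathbb R^d$. Suppose that, for every subspace $W$ of dimension at most $k$, the vectors confined by $W$ have $\mu$-measure at most $h$. Define*
$$Q(U)=\mu\{y:\ \|y\|\le r_0,\ \|DU^\top y\|\le\varepsilon\}.$$
*Then $(\mathbb EQ(U)^k)^{1/k}\le p+2\gamma+h$.*

*Proof.* Draw $y_1,\dots,y_k$ from $\mu$, independently of each other and of $U$. Let $\mathcal S_j$ be the event that $y_j$ lies in the set defining $Q(U)$. Then $\mathbb EQ^k=\Pr[\bigcap_j\mathcal S_j]$. Put
$$W_j=\operatorname{span}(y_1,\dots,y_j),\qquad V_j=U^\top W_j,\qquad \mathcal G_j=\{\|DP_{V_j}\|_F\le\gamma^2/2\}.$$
The events $\mathcal G_j$ decrease in $j$, and $\mathcal G_0$ always holds.

*Step 1.* Given the $y_j$, the subspace $V_k$ is uniformly random of some dimension $\ell\le k$. Each diagonal entry of $P_{V_k}$ has law $\mathrm{Beta}(\ell/2,(d-\ell)/2)$, or vanishes if $\ell=0$. Its $k$-th moment is
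$$\prod_{i=0}^{k-1}\frac{\ell+2i}{d+2i}\le\Big(\frac{3k}{d}\Big)^k .$$
The quantity $\|DP_{V_k}\|_F^2=\sum_j\lambda_j^2(P_{V_k})_{jj}$ is a convex combination of these entries. Jensen's and Markov's inequalities give
$$\Pr[\mathcal G_k^c]\le\Big(\frac{12k}{\gamma^4d}\Big)^k\le\gamma^k .$$

*Step 2.* Condition on $y_i$ and $U^\top y_i$ for all $i<j$, and suppose $\mathcal G_{j-1}$ holds. We claim that $\mathcal S_j$ has conditional probability at most $h+p+\gamma$.

The vector $y_j$ is confined by $W_{j-1}$ with probability at most $h$, and $\mathcal S_j$ fails if $\|y_j\|>r_0$. So fix $y_j$ with $r=\operatorname{dist}(y_j,W_{j-1})\ge(1-\gamma)\sqrt d$. Write $V=V_{j-1}$. Then $U^\top y_j=m+r\omega$, where $m$ is fixed and $\omega$ is uniform on the unit sphere of $V^\perp$.

Represent $\omega=P_{V^\perp}\xi/\chi$, where $\chi=\|P_{V^\perp}\xi\|$ is independent of $\omega$. Then
$$\sqrt d\,\omega=\xi+v,\qquad v=(\sqrt d-\chi)\omega-P_V\xi .$$
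We have $\mathbb E\|D\omega\|\le\sqrt{2/d}$ and
$$\mathbb E|\sqrt d-\chi|\le\frac{\mathbb E|d-\chi^2|}{\sqrt d}\le\frac{k+\sqrt{2d}}{\sqrt d}.$$
Hence $\mathbb E\|Dv\|\le4\sqrt{k/d}+\gamma^2/2\le\gamma^2$, and so $\Pr[\|Dv\|>\gamma]\le\gamma$.

If $\mathcal S_j$ holds and $\|Dv\|\le\gamma$, then
$$\|D(\sqrt d\,m/r+\xi)\|\le\frac{\varepsilon}{1-\gamma}+\gamma .$$
This has probability at most $p$ by Lemma 1(b), which proves the claim.

*Step 3.* Successive conditioning gives $\Pr[\bigcap_j(\mathcal S_j\cap\mathcal G_{j-1})]\le(h+p+\gamma)^k$. Therefore
$$\mathbb EQ^k\le(h+p+\gamma)^k+\gamma^k\le(h+p+2\gamma)^k.\qquad\blacksquare$$

*Proof of Theorem 1.* Set $\gamma=\delta^2/11$ and $c_\delta=\gamma^6/3200$, and write $\Phi=\Phi(\varepsilon)$. We may assume $\varepsilon\le\delta^{-1/2}$. Otherwise $\Pr[\|D\xi\|\le\varepsilon]\ge1-\delta$ and the claim is trivial.

Fix all coins of the protocol. It has at most $2^B$ transcripts. Transcript $\pi$ occurs exactly on a rectangle $\{a\in\mathcal A_\pi,\ (\theta,U)\in\mathcal B_\pi\}$, on which the output is some function $x_\pi(a)$. Extend $x_\pi$ to all of $\mathbb R^d$ and put $y_\pi=x_\pi(a)-\theta$. Success on this rectangle means $\|DU^\top y_\pi\|\le\varepsilon$.

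**Case 1: $\Phi>4d$.** By (1), given $(a,U)$, each $y_\pi$ is Gaussian with covariance $(1-\tau)I$, and $1-\tau\ge1/2$. Lemma 1(b), followed by Lemma 1(c) with $\beta=d/\varepsilon^2$, gives
$$\Pr[\|DU^\top y_\pi\|\le\varepsilon]\le e^{d-\Phi/2}\le e^{-\Phi/4}.$$
The success probability is therefore at most $2^Be^{-\Phi/4}\le e^{-\Phi/8}\le8/\Phi\le8c_\delta\le\delta$.

**Case 2: $\Phi\le4d$.** Take $k=\lceil(B+1)/\gamma\rceil$. Then
$$k\le\gamma^5\Phi/1600\le\gamma^5d/400,$$
so both lemmas apply. We split successes according to the size of the error.

*Errors larger than $r_0$.* Each $y_\pi$ is independent of $U$. The direction $\omega$ of $\xi$ is independent of its norm, and $\Pr[\|\xi\|^2\le2d]\ge1/2$. Thus
$$\begin{aligned}
\Pr[\|y_\pi\|>r_0,\ \|DU^\top y_\pi\|\le\varepsilon]
&\le\Pr[\|D\omega\|\le\varepsilon/r_0]\\
&\le2\Pr[\|D\xi\|\le\sqrt{2d}\,\varepsilon/r_0]\\
&\le2\exp(784k/\gamma^2-\Phi/2)\le2e^{-k}.
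\end{aligned}$$
The third line uses Lemma 1(c) with $\beta=d/\varepsilon^2$. These successes have total probability at most $2\cdot2^Be^{-k}$.

*Errors at most $r_0$.* Condition on $\theta$. Then $a$ and $U$ are independent. Let $\alpha_\pi$ and $\beta_\pi$ be the conditional probabilities of $\mathcal A_\pi$ and $\mathcal B_\pi$, so that $\sum_\pi\alpha_\pi\beta_\pi=1$.

For $\alpha_\pi>0$, let $\mu_\pi$ be the law of $y_\pi$ given $\theta$ and $a\in\mathcal A_\pi$. Let $\mathcal E_\pi$ be the event that Lemma 2 assigns to $x_\pi$. Then $\mu_\pi$ satisfies the hypothesis of Lemma 3 with
$$h_\pi=\big(\Pr[\mathcal E_\pi\mid\theta]+e^{-k}\big)/\alpha_\pi .$$
By Hölder's inequality, the conditional probability of these successes is
$$\sum_\pi\alpha_\pi\,\mathbb E_U[\mathbf 1_{\mathcal B_\pi}Q_\pi(U)]\le\sum_\pi\alpha_\pi\beta_\pi^{1-1/k}(p+2\gamma+h_\pi).$$
A second application of Hölder's inequality gives
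$$\sum_\pi\alpha_\pi\beta_\pi^{1-1/k}\le\Big(\sum_\pi\alpha_\pi\beta_\pi\Big)^{1-1/k}\Big(\sum_\pi\alpha_\pi\Big)^{1/k}\le2^{B/k}\le1+\gamma .$$
Also, $\mathbb E_\theta\sum_\pi\alpha_\pi h_\pi\le4\cdot2^Be^{-k}$.

*Conclusion.* Since $2^Be^{-k}\le e^{-1/\gamma}\le\gamma$, the total success probability is at most
$$(1+\gamma)(p+2\gamma)+6\gamma\le p+11\gamma\le p+\delta .$$
Finally, $\varepsilon\le\delta^{-1/2}$ implies $\varepsilon/(1-\gamma)+\gamma\le\varepsilon+\delta$. Hence $p\le\Pr[\|D\xi\|\le\varepsilon+\delta]$. $\blacksquare$

### B.3 Proof of Theorem 2

The next lemma is a form of the Poisson matching lemma of Li and Anantharam (2021). We include its short proof.

**Lemma 4 (Agreement).** *A sender knows a positive density $\varphi$ and a receiver knows a positive density $\psi$. Using public randomness, the sender can draw $Y\sim\varphi$ and send one of $J$ labels, without knowing $\psi$, so that the receiver recovers $Y$ except with probability at most $J^{-1}\int\varphi^2/\psi$.*

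*Proof.* Take a public unit-intensity Poisson process of points $(u,v)\in\mathbb R^d\times\mathbb R_+$, with independent uniform labels. The sender selects the point minimizing $v/\varphi(u)$ and sends its label. By the mapping theorem, its location $Y$ has density $\varphi$, and its score $Z$ is an independent $\mathrm{Exp}(1)$ variable. Given this point, the others form a Poisson process on $\{v>Z\varphi(u)\}$.

The receiver minimizes $v/\psi(u)$ among points with the received label. The sender's point has receiver score $Z\varphi(Y)/\psi(Y)$. The region of smaller receiver scores has exactly that volume. So the conditional expected number of points beating it is at most $Z\varphi(Y)/(J\psi(Y))$. Taking expectations proves the lemma. $\blacksquare$

For $\varphi=\mathcal N(m,\Lambda^2I)$ and $\psi=\mathcal N(m',\Lambda^2I)$, direct integration gives
$$\int\varphi^2/\psi=\exp(\|m-m'\|^2/\Lambda^2). \tag{2}$$

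*Proof of Theorem 2.* Write $\Phi=\Phi(\varepsilon)$, $r^2=ds^2/\varepsilon^2$ and $\Lambda^2=\delta ds^2/(2\Phi)$. Apply Lemma 4 with
$$\varphi=\mathcal N\big(\theta,\Lambda^2(I+r^2H^2)^{-1}\big),\qquad \psi=\mathcal N(a,\Lambda^2I).$$
Since $t/(1+t)\le\ln(1+t)$,
$$\mathbb E\|\nabla f(Y)\|^2=\Lambda^2\sum_j\frac{\lambda_j^2}{1+r^2\lambda_j^2}\le\frac{\Lambda^2\Phi}{r^2}=\frac{\delta\varepsilon^2}{2}.$$
Thus $\|\nabla f(Y)\|\le\varepsilon$ except with probability $\delta/2$.

Except with probability $\delta/4$, we have $\|a-\theta\|^2\le4ds^2/\delta$. The density $\varphi$ is at most $e^{\Phi/2}$ times that of $\mathcal N(\theta,\Lambda^2I)$. On this event, (2) gives $\int\varphi^2/\psi\le e^{9\Phi/\delta^2}$. With $J=\lceil(4/\delta)e^{9\Phi/\delta^2}\rceil$, decoding then fails with probability at most $\delta/4$. $\blacksquare$

### B.4 Proofs of the Corollaries

*Corollary 1(a).* Let $Z=\|\nabla f(a)\|/\nu$. Lemma 1(c) with $\beta=t^{-2}$ gives
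$$\Pr[Z\le t]\le\sqrt e\,(1+t^{-2})^{-1/2}\le\sqrt e\,t.$$
Apply Theorem 1 with $\delta=1/20$. Below its bit threshold, the success probability is at most $\sqrt e/10+1/20<1/4$. Theorem 2 gives the upper bound, since $\Phi(\varepsilon)\ge1$ here.

*Corollary 1(b).* Let $X=\|\nabla f(\hat x)\|/\nu$ and $t_0=\delta^{-1/4}$. By concavity of the logarithm, $\Phi(t\nu)\ge\sqrt\delta\,\Phi_0$ for $0<t\le t_0$. If $B+1\le c_\delta\sqrt\delta\,\Phi_0$, Theorem 1 gives
$$\Pr[X>t]\ge\Pr[Z>t+\delta]-\delta\qquad(0<t\le t_0).$$
Integrate against $2t\,dt$, and use $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$:
$$\mathbb EX^2\ge\mathbb E\min\{(Z-\delta)_+,t_0\}^2-\delta t_0^2\ge\mathbb E\Big[Z^2-2\delta Z-\frac{Z^4}{t_0^2}\Big]-\sqrt\delta\ge1-6\sqrt\delta .$$
Take $\delta=(\beta/7)^2$. The bound $\Phi_0\ge\ln(1+d)$ follows from $\prod_j(1+x_j)\ge1+\sum_jx_j$ for $x_j\ge0$.

*Corollary 2.* The first claim follows from $\nu^2\le s^2L^2\kappa$ and Markov's inequality. Since $\ln(1+t^2)\le t$, every admissible spectrum has $\Phi(\varepsilon)\le\kappa Ls\sqrt d/\varepsilon$. Theorem 2 therefore gives the upper bound.

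For the lower bound, use the spectrum
$$\underbrace{L/4,\dots,L/4}_{\kappa},\quad\underbrace{\kappa L/(4n),\dots,\kappa L/(4n)}_{n},\quad0,\dots,0 \tag{3}$$
with $n=\lfloor\kappa Ls\sqrt d/\varepsilon\rfloor$. For large $d$ we have $\kappa\le n\le d-\kappa$. Then $\nu\ge sL\sqrt\kappa/4\ge20\varepsilon$ and $\Phi(\varepsilon)\ge n\ln(17/16)$. Apply Corollary 1(a). $\blacksquare$

### B.5 Proof of Theorem 3

We first truncate quadratics so that the dissimilarity is bounded.

**Lemma 5 (Truncation).** *For $H\succeq0$ with pseudoinverse $H^+$, define*
$$F_H(y)=\max\big\{\langle g,y\rangle-\tfrac12g^\top H^+g:\ g\in\operatorname{range}H,\ \|g\|\le2\varepsilon\big\}.$$
*Then $F_H$ is convex and $\|H\|$-smooth, and it satisfies the inequality of Assumption 2 with the matrix $H$. Moreover, $0\le F_H(y)\le\frac12y^\top Hy$ and $\|\nabla F_H\|\le2\varepsilon$. If $\|\nabla F_H(y)\|\le\varepsilon$, then $\nabla F_H(y)=Hy$.*

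*Proof.* The function is a maximum of affine functions. Its maximizer $g$ is unique, so $\nabla F_H(y)=g$. If the norm constraint is inactive, then $g=Hy$. Taking $g=0$ and dropping the norm constraint give the two bounds on the value.

By strong concavity, a feasible $g'$ has objective at $y$ at most $F_H(y)-\frac12(g'-g)^\top H^+(g'-g)$. Adding $\langle g',u\rangle$ and maximizing over $g'$ gives
$$F_H(y+u)\le F_H(y)+\langle g,u\rangle+\tfrac12u^\top Hu.$$
Together with convexity, this implies $\|H\|$-smoothness. $\blacksquare$

**The hard losses.** Take two disjoint coordinate blocks $x^1,x^2$ of equal size. Other coordinates are unused and are zero in all replicas. Split the clients into groups of sizes $M_1=\lfloor M/2\rfloor$ and $M_2=\lceil M/2\rceil$. Each client in group $b$ holds $(M/M_b)F_{H_b}(x^b-\theta^b)$, so
$$f(x)=F_{H_1}(x^1-\theta^1)+F_{H_2}(x^2-\theta^2),\qquad\inf f=0.$$
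We always take $\|H_b\|\le L/4$ and $\operatorname{tr}H_b\le\kappa L/2$. Since $M/M_b\le3$, Assumptions 1 and 2 hold, with dissimilarity at most $2\sqrt5\,\varepsilon$.

Say the specified client is in group 1; the other case is the same. Its loss reveals nothing about block 2. By Lemma 5, its success implies $\|H_2(\hat x^2-\theta^2)\|\le\varepsilon$. Suppose its link carries at most $B$ bits on admissible instances, and cut the link off after $B$ bits on all others. Write $T=L\Delta/\varepsilon^2\ge C_0$ and $T'=L\rho/\varepsilon$.

**The term $\kappa T$.** Use blocks of size $n=\lfloor\kappa T/10^4\rfloor\ge2\kappa$, and let all replicas be zero. Put $H_b=\lambda I$ with $\lambda=\kappa L/(2n)$. Draw the $\theta^b$ independently from $\mathcal N(0,100\varepsilon^2I/(\lambda^2n))$.

Then $\mathbb Ef(0)\le100\varepsilon^2/\lambda\le\Delta/50$, so the instance is admissible with probability at least $0.98$. Given the coins and block 1, the client has at most $2^B$ possible outputs. By Lemma 1(b,c), each succeeds with probability at most $\Pr[\|\xi\|^2\le n/100]\le2^{-n}$. Hence $B\ge n-1$.

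**The term $\kappa T'$.** We may assume $T'\ge T$. Set
$$n=\lfloor\kappa T'\rfloor,\qquad d'=\lceil2\kappa T'^2/T\rceil=\lceil2\kappa L\rho^2/\Delta\rceil,\qquad s^2=\frac{\rho^2}{100d'}.$$
Then $\kappa\le n$ and $n+\kappa\le d'\le d/2$. On blocks of size $d'$, independently draw $\theta^b\sim\mathcal N(0,\rho^2I)$ and a Haar rotation $H_b$ of the spectrum (3).

Call a noise vector $e$ on the two blocks *good* if $\|e\|\le\rho/2$ and $f(\theta+e)\le\Delta$. For $e\sim\mathcal N(0,s^2I)$,
$$\mathbb E\|e\|^2=\rho^2/50,\qquad\mathbb Ef(\theta+e)\le s^2\kappa L/2\le\Delta/400.$$
So $e$ is good with probability at least $0.9$. Give the specified client the replica $\theta+e$. Give every other client an independent replica of this form, conditioned to be good. The instance is admissible whenever $e$ is good, so the client succeeds with probability at least $0.6$.

This yields a $B$-bit protocol for the noisy-replica problem on block 2. Block 1 is generated from public coins. The second party knows the loss and simulates the server and all other clients. For this problem,
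$$\nu^2\ge\frac{s^2\kappa L^2}{16}\ge\frac{T\varepsilon^2}{4800}\ge400\varepsilon^2,\qquad\Phi(\varepsilon)\ge n\ln\Big(1+\frac1{1600}\Big).$$
Corollary 1(a) gives $B+1=\Omega(\kappa T')$. For large $C_0$, the two terms together give $B=\Omega(N)$.

**The upper bound.** By Lemma 4 and (2), all clients decode $x_0$ except with probability $1/20$. We analyze the ideal run in which every client is given $x_0$, which coincides with the real run whenever decoding succeeds. Assumption 2 gives
$$\mathbb Ef(x_0)-\inf f\le\Delta+\rho\varepsilon/2\le R\eta q .$$

Let $\bar g_t=\frac1M\sum_ig_{i,t}$. Rounding changes this average by at most $q/2$, so $\zeta_t\bar g_t\ge|\bar g_t|-q$. Therefore
$$f(x_{t+1})\le\tfrac12\big[f(x_t+\eta z_t)+f(x_t-\eta z_t)\big]-\eta|\bar g_t|+\eta q=\min_\pm f(x_t\pm\eta z_t)+\eta q .$$
Apply Assumption 2 to each of the two expressions, use $\eta^2\kappa L/2=\eta q$, and sum over $t$. This gives
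$$\sum_{t<R}\mathbb E|\bar g_t|\le3qR,\qquad\sqrt{2/\pi}\,\sum_{t<R}\mathbb E\|\nabla f(x_t)\|\le3qR .$$
By Markov's inequality, the output fails with probability less than $0.08$.

It remains to count bits. Except with probability $1/20$, we have $\sum_t|\bar g_t|\le60qR$. Given the past, $X_{i,t}=(g_{i,t}-\bar g_t)/\sigma_G$ is an odd, $1$-Lipschitz function of $z_t$. By Lemma 1(a), the conditional mean of $e^{|X_{i,t}|}$ is at most $e^2$. Hence, except with probability $1/20$, every client has
$$\sum_t|X_{i,t}|\le2R+\ln(20M).$$
Moreover,
$$\ln(2+|g_{i,t}|/q)\le\ln(2+\sigma_G/q)+|\bar g_t|/q+|X_{i,t}|.$$
Since $R=O(N)$ and $\log J=O(N+\log M)$, each link carries $O(N\log(\sigma_G/\varepsilon)+\log M)$ bits on these events. Impose this bound as a cap. The total failure probability is at most $0.08+3/20<1/3$. $\blacksquare$

### B.6 Proof of Theorem 4

The hypothesis implies
$$\|\nabla f_i(x+u)-\nabla f_i(x)\|^2\le L\,u^\top H_iu. \tag{4}$$
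Indeed, if $f_i$ is $C^2$, the average of its Hessian along the segment equals $H_i^{1/2}KH_i^{1/2}$ with $\|K\|\le1$. The general case follows by mollification.

Fix a client $j$ with iterates $x_t$. Client $i$ is always at $x_t+a_i-a_j$. Put
$$b_i^2=L(a_i-a_j)^\top H_i(a_i-a_j),\qquad b=\frac1M\sum_ib_i .$$
Then $\mathbb Eb_i\le sL\sqrt{2\kappa}$. Let $\tilde g_t$ be the average of the scalars after rounding to multiples of $q$. Given the replicas and the past, the rounding error, the finite-difference error and (4) yield
$$\mathbb E|\tilde g_t-\langle z_t,\nabla f(x_t)\rangle|\le q/2+\eta\kappa L/2+b=3q/2+b .$$
Since $\operatorname{sign}(\tilde v)\,v\ge|v|-2|\tilde v-v|$ for all real $v,\tilde v$, under the same conditioning
$$\mathbb Ef(x_{t+1})\le f(x_t)-\eta\sqrt{2/\pi}\,\|\nabla f(x_t)\|+\eta(4q+2b).$$
Summing over $t$ and using $\Delta\le R\eta q$ gives
$$\mathbb E\|\nabla f(\hat x)\|\le\sqrt{\pi/2}\,(5q+2\mathbb Eb)\le\varepsilon+4sL\sqrt\kappa .$$
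Finally, $\mathbb E|g_{i,t}|\le\mathbb E\|\nabla f(x_t)\|+\sigma_G+\mathbb Eb_i+q$. By Jensen's inequality, the expected number of bits on each link is $O\big(R\log(2+(\sigma_G+sL\sqrt\kappa)/\varepsilon)\big)$. $\blacksquare$
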